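# Arbitrary Geometries in Adversarial Training: Exact Asymptotics and Optimal Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

The robustness of a classifier trained on scarce data depends on how its regularizer fits the geometry of the attack. This work studies that dependence for high-dimensional linear classification with Gaussian covariates. We first give an exact description of robust empirical risk minimization for every attack norm, convex regularizer and covariance. At any non-degenerate solution of the self-consistent equations, its error is $O((\log n/n)^{1/4})$, uniformly over these choices. We then optimize jointly over convex losses, convex regularizers and training attacks. For every norm we bound the tradeoff between accuracy and robustness, and attain the bound explicitly when data is scarce. For $\ell_\infty$ attacks and a Gaussian teacher, we prove at every sample complexity that no convex regularizer improves on the elastic net, and we determine exactly when the dual norm alone suffices.

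## 1 Introduction

Adversarial training fits a model to worst-case perturbations of its inputs (Madry et al., 2018). When the sample size is comparable to the dimension, the outcome depends strongly on the regularizer.

Vilucchio, Tsilivis, Loureiro and Kempe (2024), VTLK below, quantified this dependence for linear classifiers. Their main theorems give the limiting errors for $\ell_p$ attacks with separable penalties on isotropic data, and for Mahalanobis attacks with quadratic penalties when all matrices involved commute. Solving their equations numerically, they observed that the best $\ell_r$ penalty against an $\ell_\infty$ attack moves from $r=2$ to $r=1$ as the attack grows.

This leaves open whether an exact description holds in arbitrary geometries, and which regularizer is best outside the $\ell_r$ family. Our **main contributions** address both questions.

1. We prove a finite-sample description for arbitrary attack norms, convex regularizers and covariances (Theorem 3.1). For the logistic and exponential losses, among others, it needs no separability, commutativity, strong convexity of the regularizer, or Lipschitz bound on the dual norm. We also prove that the equations have a unique solution (Theorem 3.2).
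2. For every attack norm, we bound the robustness of all convex procedures at a given accuracy. An explicit loss and regularizer attain the bound when data is scarce (Theorem 4.1).
3. For $\ell_\infty$ attacks, every convex procedure is matched in standard error, and matched or beaten in robust error, by an elastic net with a suitable convex loss (Theorem 4.2). An explicit inequality decides whether the $\ell_1$ penalty alone is enough.

### Further related work

**Exact asymptotics:** Adversarially trained linear classifiers were analyzed by Javanmard and Soltanolkotabi (2022), Taheri et al. (2020b), Tanner et al. (2024) and Vilucchio et al. (2025). These works treat $\ell_p$ or Mahalanobis attacks with a ridge penalty or none. Loureiro et al. (2021) allow non-separable penalties without an adversary. Like these authors, we use the convex Gaussian min-max theorem (CGMT). Deriving rates from local growth of the auxiliary problem follows Miolane and Montanari (2021). Proving existence through a convex problem in $L^2$ follows Montanari et al. (2019) and Bellec and Koriyama (2023).

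**Optimal convex procedures:** Without an adversary, optimal losses were derived by Bean et al. (2013), Taheri et al. (2020a) and Aubin et al. (2020). Our explicit loss adapts their construction. Celentano and Montanari (2022) showed that the Lipschitz property of proximal maps limits convex penalties, and the same mechanism produces the two regimes of Theorem 4.2. For Gaussian mixtures with known parameters, soft thresholding gives the optimal $\ell_\infty$-robust classifier (Dobriban et al., 2020). The elastic net is due to Zou and Hastie (2005).

## 2 Setting Specification

We write $\|\cdot\|$ for the Euclidean norm, and $\varphi,\Phi,Q$ for the standard normal density, distribution function and tail. The sample complexity $\alpha=n/d$ is fixed.

The teacher $\theta$ is either a fixed unit vector or drawn from $\mathcal N(0,I_d/d)$. Put $\bar\theta=\theta/\|\theta\|$. Given $\theta$, the pairs $(x_i,y_i)_{i\le n}$ are i.i.d. with
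$$x\sim\mathcal N(0,I_d),\qquad y\in\{\pm1\},\qquad \mathbb P(y=1\mid x)=\chi(\langle\bar\theta,x\rangle),$$
for a measurable link $\chi$. Let $S=y\langle\bar\theta,x\rangle$, and let $Z\sim\mathcal N(0,1)$ be independent of $S$.

An attack is a symmetric compact convex set of perturbations. We identify it with its support function $N$, a seminorm. For a norm ball of radius $\varepsilon$, $N$ is $\varepsilon$ times the dual norm. Put
$$m(w)=\langle\bar\theta,w\rangle,\quad w^\perp=w-m(w)\bar\theta,\quad\sigma(w)=\|w^\perp\|,\quad \mathcal E(m,\sigma,t)=\mathbb P(mS+\sigma Z\le t).$$
For $w\neq0$, the standard and robust errors of $x\mapsto\operatorname{sign}\langle w,x\rangle$ are
$$E_{\rm gen}(w)=\mathcal E(m(w),\sigma(w),0),\qquad E_{\rm rob}(w)=\mathcal E(m(w),\sigma(w),N(w)).$$
The boundary error is their difference.

### 2.1 Robust regularized empirical risk minimization

For a non-increasing loss $g$ and a regularizer $R$, adversarial training minimizes
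$$\mathcal L(w)=\frac1n\sum_{i=1}^n g\big(y_i\langle w,x_i\rangle-N(w)\big)+R(w).\tag{1}$$

Since $N$ and $R$ are arbitrary, this setting includes any covariance $\Sigma\succ0$: use $\Sigma^{1/2}w$ as the variable, and compose $N$ and $R$ with $\Sigma^{-1/2}$. Any teacher prior is included by conditioning on the teacher and absorbing its norm into $\chi$.

## 3 Exact Asymptotics of Robust ERM

**Assumption 3.1 (Convexity).** The loss $g:\mathbb R\to\mathbb R$ is convex, non-increasing and not affine. The function $N$ is a seminorm. The regularizer $R:\mathbb R^d\to(-\infty,\infty]$ is proper, convex and lower semicontinuous. All three are deterministic.

Say that $g$ is of *hinge type* if the graph of $\partial g$ is a polygonal line with exactly one non-horizontal piece. The logistic and exponential losses are not of hinge type.

**Assumption 3.2 (Identifiability).** For a constant $B$, at least one of the following holds:

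- (i) $g$ is not of hinge type;
- (ii) $R$ is $1/B$-strongly convex;
- (iii) $g$ is the hinge or squared hinge loss, and $N\le B\|\cdot\|$.

Let $f(h,\kappa)=(\operatorname{prox}_{\kappa g}(h)-h)/\kappa$. For $p=(m,\sigma,t,\kappa)$ in $\Theta=\{p\in\mathbb R^4:\sigma>0,\ \kappa>0\}$, put $H=mS+\sigma Z-t$ and $f_p=f(H,\kappa)$. Define
$$\hat q=\mathbb Ef_p^2,\qquad \hat t=\mathbb Ef_p,\qquad \hat V=-\frac{\mathbb E[Zf_p]}\sigma,\qquad \hat m=\mathbb E[Sf_p]+\hat Vm.\tag{2}$$
The first three are positive. With $\xi\sim\mathcal N(0,I_d/n)$ independent of $\theta$, let
$$Y=\hat m\theta+\sqrt{\hat q}\,\xi,\qquad w^\circ=\arg\min_w\Big\{\frac{\hat V}2\|w\|^2-\langle Y,w\rangle+\hat tN(w)+R(w)\Big\}.\tag{3}$$
The **self-consistent equations** are
$$m=\mathbb E\langle\theta,w^\circ\rangle,\quad m^2+\sigma^2=\mathbb E\|w^\circ\|^2,\quad t=\mathbb EN(w^\circ),\quad \kappa\sqrt{\hat q}=\mathbb E\langle\xi,w^\circ\rangle.\tag{4}$$

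**Theorem 3.1 (Errors in arbitrary geometries).** *Fix $\alpha,g,B$ and a compact set $\mathcal K\subset\Theta$. There are $C,\delta_0>0$, depending only on these, with the following property. Let Assumptions 3.1 and 3.2 hold, and let $p\in\mathcal K$ solve (4). Let $\psi:\mathbb R^d\to\mathbb R$ be 1-Lipschitz, $n\ge2$, and $\sqrt{\log n/n}\le\delta\le\delta_0$. With probability at least $1-Ce^{-n\delta^2}$, the risk (1) has a minimizer, and every minimizer $\hat w$ satisfies*
$$|m(\hat w)-m|+|\sigma(\hat w)-\sigma|+|N(\hat w)-t|+|\psi(\hat w)-\mathbb E\psi(w^\circ)|\le C\sqrt\delta.\tag{5}$$
*In particular, with probability at least $1-C/n$,*
$$|E_{\rm gen}(\hat w)-\mathcal E(m,\sigma,0)|+|E_{\rm rob}(\hat w)-\mathcal E(m,\sigma,t)|\le C(\log n/n)^{1/4}.$$

**Theorem 3.2 (Existence and uniqueness).** *In addition to Assumption 3.1, let $g$ be differentiable, strictly convex and bounded below, with $|g'|$ growing at most exponentially. Let $R$ be finite at two or more points, and let $R(w)\to\infty$ as $\|w\|\to\infty$. Then (4) has exactly one solution in $\Theta$.*

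**Remark 1.** In the geometries of VTLK, the optimality condition of (3) is coordinatewise or linear once the scalar $N(w^\circ)$ is given. Up to normalization, their overlaps are $q=m^2+\sigma^2$ and $V=\kappa$. Theorem 3.1 also covers $\ell_1$, group and matrix-norm attacks, non-separable penalties, hard constraints and non-commuting matrices.

**Remark 2.** The condition $p\in\mathcal K$ is the finite-sample form of having finite, non-degenerate limiting statistics. The constants do not otherwise depend on $N$, $R$, $\chi$ or $\theta$.

The proofs are in Appendix A.

## 4 Which Regularization to Choose?

**Assumption 4.1 (Data distribution).** The teacher is $\mathcal N(0,I_d/d)$, and $\chi(s)=\Phi(s/\tau)$ with $\tau\ge0$. The case $\tau=0$ means noiseless labels.

This assumption holds throughout the section. Fix a test attack $N$ that is a norm. A *procedure* consists of a loss $g$, a training attack $N_0$ and a regularizer $R$ satisfying Assumption 3.1, together with a solution of the corresponding equations (4) with $m>0$. Its *alignment* and *exposure* are
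$$c=\frac m{\sqrt{m^2+\sigma^2}},\qquad \nu=\frac{\mathbb EN(w^\circ)}{\sqrt{m^2+\sigma^2}}.$$
Its predicted standard and robust errors are $\mathcal E(c,\sqrt{1-c^2},0)$ and $\mathcal E(c,\sqrt{1-c^2},\nu)$. Under the hypotheses of Theorem 3.1, these predictions are accurate whenever $N\le B\|\cdot\|$ or $N$ is a bounded multiple of $N_0$. The goal is therefore to minimize $\nu$ at each $c$.

### 4.1 Results for arbitrary norms

The labels enter through the following functions of $c\in(0,1)$:
$$\ell_c(x)=\frac1{\sqrt{1-c^2+\tau^2}}\,\frac{\varphi}{\Phi}\Big(\frac{cx}{\sqrt{1-c^2+\tau^2}}\Big),$$
$$I(c)=\mathbb E\,\ell_c\big(cS+\sqrt{1-c^2}\,Z\big)^2,\qquad A(c)=c\sqrt{1+\frac1{\alpha I(c)}}.$$
The geometry enters through $P_k=\operatorname{prox}_{kN}$, $k\ge0$. With $u\sim\mathcal N(0,I_d/d)$, put
$$D_k=\mathbb E\langle u,P_k(u)\rangle,\qquad \varrho_k=\frac{(\mathbb E\|P_k(u)\|^2)^{1/2}}{D_k},\qquad T_k=\frac{\mathbb EN(P_k(u))}{D_k}.$$

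**Theorem 4.1 (Optimal tradeoff).** *Let $c\in(0,1)$ and $k>0$ satisfy $A(c)\varrho_k=1$. Every procedure with alignment $c$ has*
$$\nu\ge A(c)T_k.$$
*If $D_k\ge c^2$, equality is attained by $N_0=0$ and the convex loss and regularizer*
$$\operatorname{prox}_g(x)=x+\frac{c\,\ell_c(x)}{\alpha I(c)},\qquad R(w)=\frac{D_k-c^2}{2\alpha}\|w\|^2+\frac{kA(c)}\alpha N(w).$$
*The condition $D_k\ge c^2$ holds whenever $\alpha\le\pi D_k/2$.*

### 4.2 Results for $\ell_\infty$ attacks

Take $N(w)=\|w\|_1/\sqrt d$. A test radius $\varepsilon/\sqrt d$ only multiplies the exposure by $\varepsilon$, so the next comparison holds for all radii at once. Here $P_k$ is soft thresholding, and
$$D_k=2Q(k),\qquad T_k=\frac{\varphi(k)}{Q(k)}-k,\qquad \varrho_k^2=\frac{1-kT_k}{D_k}.\tag{6}$$

**Theorem 4.2 (Optimality of the elastic net).** *Let $\alpha>0$ and $\tau\ge0$. For every procedure with alignment $c$ and exposure $\nu$, there is a procedure with $N_0=0$ and*
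$$R(w)=\lambda_1\frac{\|w\|_1}{\sqrt d}+\frac{\lambda_2}2\|w\|^2,\qquad\lambda_1,\lambda_2\ge0,$$
*that has alignment $c$ and exposure $\nu'\le\nu$. The inequality is strict unless the original $w^\circ$ is a multiple of a soft thresholding of $Y$.*

*Suppose moreover that $A(c)<1$, and let $k>0$ be the unique solution of $A(c)\varrho_k=1$.*

- *(a) If $2Q(k)\le c^2$, one can take $\lambda_2=0$.*
- *(b) If $2Q(k)>c^2$, the least exposure at alignment $c$ is $A(c)T_k$. The infimum over procedures whose $R$ and $N_0$ are multiples of $\|\cdot\|_1$ is strictly larger.*

**Corollary 1 (Trained classifiers).** *Fix a loss that is not of hinge type. Take a sequence of procedures with this loss whose solutions converge, as $d\to\infty$, to a point of $\Theta$ with $m>0$. Let $\hat w$ be their minimizers. There are a convex loss and $\lambda_1,\lambda_2\ge0$, independent of $d$, whose elastic net estimator $\tilde w$ satisfies, for every $\ell_\infty$ radius $\varepsilon/\sqrt d$ with $\varepsilon$ fixed,*
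$$E_{\rm gen}(\tilde w)=E_{\rm gen}(\hat w)+o_{\mathbb P}(1),\qquad E_{\rm rob}(\tilde w)\le E_{\rm rob}(\hat w)+o_{\mathbb P}(1).$$

**Remark 3.** By (6), case (a) is the inequality $kT_k\ge1/(1+\alpha I(c))$. It holds for small $c$, where $kT_k\to1$. It fails as $A(c)\uparrow1$ at some $c<1$, where $k\to0$. Thus the dual norm alone is optimal at the robust end of the tradeoff and suboptimal at the accurate end.

**Remark 4.** With an $\ell_\infty$ training attack, a nonzero penalty $\lambda\|w\|_r^r$ with $r>1$, $r\neq2$, gives a map (3) that is not piecewise linear. The intermediate penalties found numerically by VTLK are therefore strictly dominated.

**Remark 5.** The penalty $\lambda_1N$ can be traded for adversarial training. For $0<s\le\lambda_1/\hat t$, train against $N_0=sN$, lower $\lambda_1$ by $s\hat t$, and replace $g$ by $g(\cdot+s\,\mathbb EN(w^\circ))$. This leaves (2) and (3) unchanged.

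The proofs are in Appendix B.

## 5 Conclusion

Four equations describe robust empirical risk minimization in every convex geometry, and they can be optimized over all convex procedures. Against $\ell_\infty$ attacks, two penalty coefficients suffice.

The optimality results assume a Gaussian teacher and allow the loss and training radius to change with the regularizer. They do not identify the best regularizer for a fixed loss and radius. For other norms, the optimum when $D_k<c^2$ remains open. We do not claim that the rate in Theorem 3.1 is sharp.

## References

- B. Aubin, F. Krzakala, Y. Lu, L. Zdeborová (2020). Generalization error in high-dimensional perceptrons: approaching Bayes error with convex optimization. *NeurIPS*.
- D. Bean, P. Bickel, N. El Karoui, B. Yu (2013). Optimal M-estimation in high-dimensional regression. *PNAS* 110.
- P. Bellec, T. Koriyama (2023). Existence of solutions to the nonlinear equations characterizing the precise error of M-estimators. arXiv:2312.13254.
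- M. Celentano, A. Montanari (2022). Fundamental barriers to high-dimensional regression with convex penalties. *Ann. Statist.* 50.
- E. Dobriban, H. Hassani, D. Hong, A. Robey (2020). Provable tradeoffs in adversarially robust classification. arXiv:2006.05161.
- A. Javanmard, M. Soltanolkotabi (2022). Precise statistical analysis of classification accuracies for adversarial training. *Ann. Statist.* 50.
- B. Loureiro et al. (2021). Learning curves of generic features maps for realistic datasets with a teacher-student model. *NeurIPS*.
- A. Madry et al. (2018). Towards deep learning models resistant to adversarial attacks. *ICLR*.
- L. Miolane, A. Montanari (2021). The distribution of the Lasso: uniform control over sparse balls and adaptive parameter tuning. *Ann. Statist.* 49.
- A. Montanari, F. Ruan, Y. Sohn, J. Yan (2019). The generalization error of max-margin linear classifiers. arXiv:1911.01544.
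- M. Sampford (1953). Some inequalities on Mill's ratio and related functions. *Ann. Math. Statist.* 24.
- H. Taheri, R. Pedarsani, C. Thrampoulidis (2020a). Fundamental limits of ridge-regularized empirical risk minimization in high dimensions. arXiv:2006.08917.
- H. Taheri, R. Pedarsani, C. Thrampoulidis (2020b). Asymptotic behavior of adversarial training in binary classification. arXiv:2010.13275.
- K. Tanner, M. Vilucchio, B. Loureiro, F. Krzakala (2024). A high dimensional statistical model for adversarial training: geometry and trade-offs. arXiv:2402.05674.
- C. Thrampoulidis, S. Oymak, B. Hassibi (2015). Regularized linear regression: a precise analysis of the estimation error. *COLT*.
- M. Vilucchio, N. Tsilivis, B. Loureiro, J. Kempe (2024). On the geometry of regularization in adversarial training: high-dimensional asymptotics and generalization bounds. arXiv:2410.16073.
- M. Vilucchio, L. Zdeborová, B. Loureiro (2025). On the existence of consistent adversarial attacks in high-dimensional linear classification. arXiv:2506.12454.
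- H. Zou, T. Hastie (2005). Regularization and variable selection via the elastic net. *J. R. Stat. Soc. B* 67.

# Appendix

## A Sharp High-dimensional Asymptotics

We use the following form of Gordon's comparison inequality.

**Theorem A.1 (CGMT; Thrampoulidis et al., 2015).** *Let $\mathbf G,\mathbf g,\mathbf h$ have independent standard normal entries. Let $F$ be continuous on a product $W\times\mathcal V$ of compact sets. Put*
$$\mathrm{PO}=\min_W\max_{\mathcal V}\{v^\top \mathbf Gw+F\},\qquad \mathrm{AO}=\min_W\max_{\mathcal V}\{\|w\|\langle \mathbf g,v\rangle+\|v\|\langle \mathbf h,w\rangle+F\}.$$
*Then $\mathbb P(\mathrm{PO}<z)\le2\mathbb P(\mathrm{AO}\le z)$. If both sets are convex and $F$ is convex-concave, then also $\mathbb P(\mathrm{PO}>z)\le2\mathbb P(\mathrm{AO}\ge z)$.*

### A.1 Notation and preliminary facts

Through Section A.6, the positive constants $c,C,r$ depend only on $\alpha,g,B,\mathcal K$. We decrease $\delta_0$ and $r$ as needed. *With high probability* means with probability at least $1-Ce^{-n\delta^2}$.

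The function $f$ is characterized by $-f\in\partial g(h+\kappa f)$. As a function of $h$ it is nonnegative, non-increasing, non-constant and $1/\kappa$-Lipschitz. Thus $\hat q$, $\hat t$ and $\hat V=-\mathbb E\,\partial_hf(H,\kappa)$ are positive. Since $|S|$ is half-normal, the possible laws of $S$ form a weakly compact set of non-degenerate laws. Hence $\hat q,\hat t,\hat V\in[c,C]$ uniformly in $\chi$.

The identity $f(h-sf(h,\kappa),\kappa+s)=f(h,\kappa)$ shows that $f$ is jointly locally Lipschitz, with $\partial_\kappa f=f\,\partial_hf$ almost everywhere.

Optimality in (3) means that, for all $w$,
$$(R+\hat tN)(w)\ge(R+\hat tN)(w^\circ)+\langle Y-\hat Vw^\circ,w-w^\circ\rangle.\tag{7}$$
In case (ii) one may add $\|w-w^\circ\|^2/(2B)$ on the right.

### A.2 Identifiability

For $\Delta\in\mathbb R^4$ let $\mathcal D(\Delta)=\mathbb E(f_{p+\Delta}-f_p)^2$. In cases (i), (ii) and (iii) respectively, let $\Omega(\Delta)$ be
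$$0,\qquad|\Delta_\sigma|,\qquad\big(|\Delta_t-t\Delta_\sigma/\sigma|-B|\Delta_m-m\Delta_\sigma/\sigma|\big)_+.$$
Call $e\ne0$ *flat* if
$$\partial_hf(H,\kappa)\,(e_mS+e_\sigma Z-e_t+e_\kappa f_p)=0\quad\text{almost surely}.\tag{8}$$

**Lemma A.2.** *A flat direction exists only if $g$ is of hinge type. Under Assumption 3.2, $\mathcal D(\Delta)+\Omega(\Delta)^2\ge c|\Delta|^2$ for all $p\in\mathcal K$ and $|\Delta|\le r$.*

*Proof.* Let $e$ be flat. The set $F=\{h:\partial_hf(h,\kappa)\neq0\}$ has positive measure. Substitute $Z=(H+t-mS)/\sigma$ in (8). Given $S$, the variable $H$ has a positive density, and $S$ is non-degenerate. Therefore $e_m=me_\sigma/\sigma$ and
$$e_\kappa f(h,\kappa)=e_t-e_\sigma(h+t)/\sigma\quad\text{for a.e. }h\in F.$$
If $e_\kappa=0$, this forces $e=0$. If $e_\kappa\ne0=e_\sigma$, then $f$ is constant a.e. on $F$, contrary to the definition of $F$. So $e_\sigma\ne0$, and $f$ agrees a.e. on $F$ with a decreasing affine function $l$.

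The function $f(\cdot,\kappa)$ maps null sets, and the complement of $F$, to null sets. Hence $f(l^{-1}(v),\kappa)=v$ for a dense set of $v$ in its range, and by continuity on the closure of the range. By monotonicity, $f(\cdot,\kappa)$ is $l$ clipped to an interval. The linear map $(h,f)\mapsto(h+\kappa f,-f)$ sends its graph to that of $\partial g$, so $g$ is of hinge type.

For the hinge and squared hinge, $l(1)=0$, so $e_t=(t+1)e_\sigma/\sigma$. Thus in all three cases of Assumption 3.2, no flat direction has $\Omega(e)=0$.

Suppose the inequality fails. By compactness there are $p_j\to p$, convergent laws of $S$, and $\Delta_j\to0$ with $\Delta_j/|\Delta_j|\to e$, such that $\mathcal D(\Delta_j)+\Omega(\Delta_j)^2=o(|\Delta_j|^2)$. Then $\Omega(e)=0$.

Take a smooth compactly supported $\zeta(S,Z)$. The derivative of $p\mapsto\mathbb E[\zeta f_p]$ along $e$ is the expectation of $\zeta$ times the left side of (8). Write $\partial_hf=\partial_Zf_p/\sigma$ and $f\partial_hf=\partial_Z(f_p^2)/(2\sigma)$, and integrate by parts in $Z$. This shows that the derivative exists everywhere and is jointly continuous in $p$ and the law of $S$. By Cauchy–Schwarz, $\mathbb E[\zeta(f_{p_j+\Delta_j}-f_{p_j})]=o(|\Delta_j|)$, so the derivative vanishes at the limit. As $\zeta$ is arbitrary, $e$ is flat, a contradiction. ∎

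### A.3 Application of the CGMT

From now on $p$ is the solution in Theorem 3.1. Let $S_i=y_i\langle\bar\theta,x_i\rangle$, let $Z_i$ be independent standard normals, and put $\|v\|_n=\|v\|/\sqrt n$. For $p'\in\mathbb R^4$ write $H'_i=m'S_i+\sigma'Z_i-t'$, and define the convex function
$$L_n(p')=\sup_{v\in\mathbb R^n}\Big\{\frac1n\sum_i\big[-v_iH_i'-g^*(-v_i)\big]-\kappa'\sqrt{\hat q}\,\|v\|_n\Big\},$$
where $g^*$ is the convex conjugate. Set
$$\Delta(w)=\big(m(w),\sigma(w),N(w),\langle\xi,w^\perp\rangle/\sqrt{\hat q}\big)-p,\qquad\mathcal A(w)=L_n(p+\Delta(w))+R(w).$$

Given $\theta$ and the $S_i$, the vectors $(y_ix_i)^\perp$ are independent standard Gaussians on $\theta^\perp$. Insert $g(z)=\sup_v\{-vz-g^*(-v)\}$ in (1). Only $v\ge0$ contributes, so the resulting objective is convex-concave, and its auxiliary objective is $\mathcal A$. Thus, for compact $W$ depending only on $\theta$,
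$$\mathbb P(\min_W\mathcal L<z)\le2\mathbb P(\min_W\mathcal A\le z),\qquad\mathbb P(\min_W\mathcal L>z)\le2\mathbb P(\min_W\mathcal A\ge z),\tag{9}$$
where the second inequality requires $W$ convex.

To meet the hypotheses of Theorem A.1 literally, make three approximations. Restrict each $v_i$ to compact intervals increasing to the domain of $g^*(-\cdot)$. Replace $R$ by Moreau envelopes increasing to $R$. Let the Gaussian matrix act on $w^\perp+s\,m(w)\bar\theta$ with $s>0$. First let $s\to0$, using uniform convergence. Then remove the other two approximations: on a compact set, the minima of increasing continuous functions increase to the minimum of their limit.

### A.4 The loss part

Let $L^\circ=\mathbb Eg(H+\kappa f_p)$ and
$$\Lambda(\Delta)=-\mathbb E[Sf_p]\Delta_m+\hat V\sigma\Delta_\sigma+\hat t\Delta_t-\hat q\Delta_\kappa.$$

**Lemma A.3.** *With high probability, for all $|\Delta|\le r$,*
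$$L^\circ+\Lambda(\Delta)+c\mathcal D(\Delta)-C\delta\le L_n(p+\Delta)\le L^\circ+C(\delta+|\Delta|).$$

*Proof.* Write $p'=p+\Delta$, $f_i=f(H_i,\kappa)$, $f_i'=f(H_i',\kappa')$ and $V_i=H_i+\kappa f_i$.

For the lower bound use $\sqrt{\hat q}\|v\|_n\le(\hat q+\|v\|_n^2)/2$. The function $v\mapsto-vH_i'-g^*(-v)-\kappa'v^2/2$ is $\kappa'$-strongly concave, with maximizer $f_i'$. Comparing with $v=f_i$ gives
$$L_n(p')\ge\frac1n\sum_i\Big[g(V_i)-f_i(H_i'-H_i)+\Big(\kappa-\frac{\kappa'}2\Big)f_i^2+\frac{\kappa'}2(f_i'-f_i)^2\Big]-\frac{\kappa'\hat q}2.$$
The right side has expectation $L^\circ+\Lambda(\Delta)+\kappa'\mathcal D(\Delta)/2$. Each summand, and its Lipschitz constant in $p'$, is bounded in absolute value by $C(1+S_i^2+Z_i^2)$. For $g(V_i)$ this holds because $g(V_i)+\kappa f_i^2/2$ is the Moreau envelope at $H_i$. Bernstein's inequality on a $\delta$-net of at most $Cn^2$ points proves the lower bound.

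For the upper bound, Fenchel's inequality gives
$$L_n(p')\le\frac1n\sum_ig(H_i'+U_i)\quad\text{whenever }\|U\|_n\le\kappa'\sqrt{\hat q}.$$
Choose a constant $M$ with $\mathbb E[f_p^2;|H|\le M]\ge\hat q/2$. For $s\in[0,1]$ take
$$U_i=H_i-H_i'+\kappa f_i\big(1-s\mathbf 1_{|H_i|\le M}\big).$$
With high probability $\|U\|_n\le C|\Delta|+\kappa(\hat q+C\delta-cs)^{1/2}$. So $s=C'(\delta+|\Delta|)$ is feasible for a large constant $C'$. The numbers $H_i'+U_i$ and $V_i$ differ only when both lie in a bounded interval, and then by at most $Cs$. Local Lipschitz continuity of $g$ and Bernstein's inequality finish the proof. ∎

### A.5 The regularization part

Let $\rho=\sqrt{m^2+\sigma^2}$, $\mathbb B=\{\|w\|\le\rho+1\}$, $R^\circ=\mathbb ER(w^\circ)$, and
$$\Xi(w)=\sigma(w^\circ)\sigma(w)-\langle(w^\circ)^\perp,w^\perp\rangle\ge0.$$
For a general norm we have no concentration bound for $N(w^\circ)$. Part (b) below constructs a substitute for $w^\circ$.

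**Lemma A.4.** *With high probability:*

- *(a) $m(w^\circ)$, $\sigma(w^\circ)$ and $\psi(w^\circ)$ are within $C\delta$ of $m$, $\sigma$ and $\mathbb E\psi(w^\circ)$. For all $w\in\mathbb B$,*
$$R(w)\ge R^\circ-\Lambda(\Delta(w))+\hat V\Xi(w)-C\delta.\tag{10}$$
*In case (ii) one may add $\|w-w^\circ\|^2/(2B)$ on the right.*
- *(b) Some $w^\dagger\in\mathbb B$ has $|\Delta(w^\dagger)|\le C\delta$ and $R(w^\dagger)\le R^\circ+C\delta$.*

*Proof.* (a) The Maurey–Pisier inequality states that $\|F-\mathbb EF\|_{L^j}\le C\sqrt j\,\|\nabla F\|_{L^j}$ for $j\ge2$ and a locally Lipschitz function of a standard Gaussian vector. Take $j=2+n\delta^2$. Then any function of $(\theta,\xi)$ with gradient at most $C(1+\|\theta\|+\|\xi\|)$ is within $C\delta$ of its mean with high probability.

The map $Y\mapsto w^\circ$ is $1/\hat V$-Lipschitz, and $\mathbb E\|w^\circ\|^2\le C$. So this applies to
$$\|\theta\|^2,\quad\|\xi\|,\quad\langle\theta,\xi\rangle,\quad\|w^\circ\|^2,\quad\langle\theta,w^\circ\rangle,\quad\langle\xi,w^\circ\rangle,\quad\psi(w^\circ).$$
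It also applies to the optimal value in (3), whose gradient in $Y$ is $-w^\circ$. Consequently $R^\circ$ is finite and $(R+\hat tN)(w^\circ)=R^\circ+\hat tt+O(\delta)$.

By (4), uniformly on $\mathbb B$,
$$\langle Y,w-w^\circ\rangle=\hat m\Delta_m+\hat q\Delta_\kappa+O(\delta),$$
$$\langle w^\circ,w-w^\circ\rangle=m\Delta_m+\sigma\Delta_\sigma-\Xi(w)+O(\delta).$$
Substitution in (7) proves (10).

(b) Fix a constant $K$. For $a\in[-K,K]\times[0,K]^3$, let $\Gamma_a$ be the minimum over $w\in\mathbb B$ of
$$R(w)-R^\circ+a_1(\langle\theta,w\rangle-m)+a_2(\|w\|-\rho)+a_3(N(w)-t)+a_4\big(\kappa\sqrt{\hat q}-\langle\xi,w\rangle\big).$$
It is $C_K$-Lipschitz in $(\theta,\xi)$.

The event $F=\{\|w^\circ\|\le\rho+1/2\}$ has probability at least $1-C/n$. Put $w^1=\mathbb P(F)w^\circ+\mathbb E[w^\circ\mathbf 1_{F^c}]$. On $F$ we have $\|w^1-w^\circ\|\le C\delta$, so $w^1\in\mathbb B$. Jensen's inequality gives
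$$\mathbb E[R(w^1)\mid F]\le R^\circ,\qquad\mathbb E[N(w^1)\mid F]\le t.$$
Testing with $w^1$ and using (4) yields $\mathbb E[\Gamma_a\mid F]\le C_K\delta$. Since $\operatorname{Var}\Gamma_a\le C_K/n$, also $\mathbb E\Gamma_a\le C_K\delta$.

Gaussian concentration now gives $\Gamma_a\le C_K\delta$ on a grid of mesh $\delta$, with high probability. Rounding $a$ upward to the grid lowers $\Gamma_a$ by at most $C\delta$, because $N\ge0$. So the bound holds for every $a$. By Sion's minimax theorem, some $w^\dagger\in\mathbb B$ satisfies $R(w^\dagger)-R^\circ+K\Pi\le C_K\delta$, where
$$\Pi=|\langle\theta,w^\dagger\rangle-m|+(\|w^\dagger\|-\rho)_++(N(w^\dagger)-t)_++\big(\kappa\sqrt{\hat q}-\langle\xi,w^\dagger\rangle\big)_+.$$

At $w^\dagger$, each of $|\Delta_m|,\Delta_\sigma,\Delta_t,-\Delta_\kappa$ is at most $C(\Pi+\delta)$. So (10) gives $R(w^\dagger)-R^\circ\ge-C_0(\Pi+\delta)$, with $C_0$ independent of $K$. Taking $K=C_0+1$ gives $\Pi\le C\delta$ and $R(w^\dagger)\le R^\circ+C\delta$.

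Each of the four terms of $\Lambda(\Delta(w^\dagger))$ is now at most $C\delta$. By (10), their sum is at least $-C\delta$. So each is $O(\delta)$. Since $\hat V\sigma,\hat t,\hat q\ge c$, we get $|\Delta(w^\dagger)|\le C\delta$. ∎

### A.6 Proof of Theorem 3.1

Let $W_0=\{w\in\mathbb B:N(w)\le t+1\}$, and work on the events above. Then $w^\dagger\in W_0$ and $\mathcal A(w^\dagger)<z:=L^\circ+R^\circ+C_1\delta$ for a constant $C_1$.

On $W_0$ we have $|\Delta(w)|\le C$, so $s|\Delta(w)|\le r$ for a constant $s\in(0,1)$. Convexity gives
$$sL_n(p+\Delta)\ge L_n(p+s\Delta)-(1-s)L_n(p).$$
Lemma A.3 and (10) then yield
$$\mathcal A(w)\ge L^\circ+R^\circ+c\mathcal D(s\Delta(w))+\hat V\Xi(w)-C\delta,$$
with the additional quadratic term in case (ii).

Suppose $w\in W_0$ and $\mathcal A(w)\le z+\delta$. Then $\mathcal D(s\Delta)+\Xi\le C\delta$. We claim that $\Omega(\Delta)^2\le C\delta$. In case (ii) this follows from $\|w-w^\circ\|^2\le C\delta$. In case (iii), concentration gives $N(w^\circ)=t+O(\delta)$. With $\omega=\sigma(w)/\sigma(w^\circ)$, the claim then follows from
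$$|N(w)-\omega N(w^\circ)|\le B\|w-\omega w^\circ\|\le B|m(w)-\omega m(w^\circ)|+B\sqrt{2\omega\Xi}.$$
Lemma A.2 now gives $|\Delta|^2\le C\delta$. Moreover,
$$\|w-w^\circ\|^2=(m(w)-m(w^\circ))^2+(\sigma(w)-\sigma(w^\circ))^2+2\Xi\le C\delta.$$
So the left side of (5), evaluated at $w$, is less than $C_2\sqrt\delta$ for a constant $C_2$.

Let $W$ be the subset of $W_0$ where that expression is at least $C_2\sqrt\delta$. It is compact, depends only on $\theta$, and contains the boundary of $W_0$. By (9), with high probability,
$$\min_{W_0}\mathcal L\le z<\min_W\mathcal L.$$
By convexity, $\mathcal L$ has a global minimizer, and all its minimizers lie in $W_0\setminus W$. This proves (5). The bound on the errors follows because $\mathcal E$ is locally Lipschitz on $\{\sigma>0\}$. ∎

### A.7 Proof of Theorem 3.2

**A convex problem.** For $b\ge0$ let
$$L(m,\sigma,t,b)=\inf\{\mathbb Eg(H+U):\|U\|_{L^2}\le b\},$$
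where $U$ is a function of $(S,Z)$. This function is finite, convex, and non-decreasing in $t$ and $|\sigma|$. It is lower semicontinuous at $b=0$ by Fatou's lemma.

Since $g'<0$, the map $\kappa\mapsto\kappa f(h,\kappa)$ increases strictly from $0$ to $\infty$. So for $\sigma,b>0$, a unique $\kappa$ solves $\kappa\sqrt{\hat q}=b$, and it depends continuously on $(m,\sigma,t,b)$. Apply the tangent inequality for $g$ at $V=H+\kappa f_p$, followed by Cauchy–Schwarz. This shows that $U=\kappa f_p$ is optimal and that
$$\big(-\mathbb E[Sf_p],\ \hat V\sigma,\ \hat t,\ -\sqrt{\hat q}\big)\tag{11}$$
is a subgradient of $L$. Being continuous, it is the gradient.

For a square-integrable random vector $w=w(\theta,\xi)$, put
$$m=\mathbb E\langle\theta,w\rangle,\quad\sigma^2=\mathbb E\|w-m\theta\|^2,\quad t=\mathbb EN(w),\quad b=\mathbb E\langle\xi,w\rangle.$$
On $\{b\ge0\}$, the functional $J(w)=L(m,\sigma,t,b)+\mathbb ER(w)$ is proper, convex and lower semicontinuous.

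**A minimizer exists.** Along a minimizing sequence $\mathbb E\|w\|$ is bounded, because $R$ grows at least linearly and $g$ is bounded below. Suppose $\rho=\|w\|_{L^2}\to\infty$. Then $w/\rho\to0$ weakly, so $m,b=o(\rho)$ and $\sigma\sim\rho$. Uniformly over feasible $U$, we get $\mathbb P(H+U\le-\rho/2)\ge Q(1)-o(1)$, which forces $L\to\infty$. The sequence is therefore bounded in $L^2$, and a weak limit point $w$ minimizes $J$.

**The minimizer has $b>0$.** Suppose $b=0$. By Jensen's inequality we may replace $w$ by $\mathbb E[w\mid\theta]$. Choose $w_1$ with $R(w_1)<\infty$ and $\mathbb P(w\neq w_1)>0$. For a fixed large $M$, the event
$$F_K=\{\langle\xi,w_1-w\rangle>K,\ \|\theta\|+\|w\|+|R(w)|\le M\}$$
has positive probability for every $K$.

Move $w$ in the direction $\mathbf 1_{F_K}(w_1-w)$, and bound $L$ using the constant $U=b$. To first order, $J$ changes by at most $\mathbb P(F_K)(C+K\,\mathbb Eg'(H))$, with $C$ independent of $K$. If $\sigma=0$, the change in $\sigma$ contributes nothing at this order, since $\mathbb E[Zg'(H)]=0$. The bound is negative for large $K$, a contradiction. Hence $b>0$, and $\sigma\ge\sqrt\alpha\,b>0$.

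**Solutions are minimizers.** By (11), $w$ minimizes $J$ exactly when, for all $w'$,
$$\mathbb E\big[\langle\hat Vw-Y,w'-w\rangle+(R+\hat tN)(w')-(R+\hat tN)(w)\big]\ge0.$$
Take $w'=w^\circ$ and add (7). This gives $\hat V\,\mathbb E\|w-w^\circ\|^2\le0$, so (4) holds. Conversely, (7) shows that every solution of (4) yields a minimizer.

**Uniqueness.** Given two solutions, average their pairs $(w^\circ,U)$. Strict convexity of $g$ forces their variables $V$ to coincide. Their variables $f_p=-g'(V)$ then coincide too, so the difference of the solutions is zero or flat. A strictly convex non-increasing loss is not of hinge type, so Lemma A.2 gives uniqueness. ∎

## B Optimal Procedures

### B.1 Reduction to two functions

Rescaling $w$, we may assume $m=c$ and $\sigma=\sqrt{1-c^2}$. Put $X=cS+\sigma Z$ and $X_\perp=\sigma S-cZ$. Their joint density is $2\chi(cx+\sigma x_\perp)\varphi(x)\varphi(x_\perp)$. Gaussian integration gives
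$$\mathbb E[S-cZ/\sigma\mid X]=\mathbb E[X_\perp\mid X]/\sigma=\ell_c(X).\tag{12}$$
Below, functions on $\mathbb R$ are evaluated at $X$ inside expectations. From (12),
$$\mathbb E\ell_c=\mathbb ES=\sqrt{\frac{2}{\pi(1+\tau^2)}},\qquad \mathbb E[X\ell_c]=0.$$

Comparing the square $[-x,x]^2$ with its circumscribed disc gives the classical bound $4\Phi(x)Q(x)\ge e^{-x^2}$. For $G\sim\mathcal N(0,1)$, symmetrization therefore yields
$$I(c)=\frac{1}{\sigma^2+\tau^2}\,\mathbb E\,\frac{\varphi^2}{\Phi Q}\Big(\frac{cG}{\sqrt{\sigma^2+\tau^2}}\Big)\le\frac{2}{\pi(\sigma^2+\tau^2)}\le\frac{(\mathbb ES)^2}{\sigma^2}.\tag{13}$$

Call $U:\mathbb R\to[0,\infty)$ *admissible* if it is non-constant, non-increasing and 1-Lipschitz, and
$$\lim_{x\to-\infty}(x+U(x))=-\infty,\qquad\alpha\,\mathbb E[U\ell_c]=c.$$
Associate with it the positive numbers $D$ and $a$ given by
$$D=-\alpha\,\mathbb EU'=-\alpha\,\mathbb E[UZ]/\sigma,\qquad a^2=c^2+\alpha\,\mathbb EU^2.$$

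**Lemma B.1 (Necessary conditions).** *For every procedure, $U(x)=\kappa f(x-t,\kappa)$ is admissible. Moreover $w^\circ=a\,\eta(u)$, where $u\sim\mathcal N(0,I_d/d)$ is a multiple of $Y$. The map $\eta$ is monotone and $1/D$-Lipschitz, with*
$$\mathbb E\langle u,\eta(u)\rangle=1,\qquad\mathbb E\|\eta(u)\|^2=a^{-2}.$$
*In particular $a\le1$.*

*Proof.* Let $s^2=\hat m^2+\hat q/\alpha$ and $u=Y/s$. Gaussian conditioning gives $\mathbb E[\theta\mid u]=\hat mu/s$ and $\mathbb E[\xi\mid u]=\sqrt{\hat q}\,u/(\alpha s)$. The last equation in (4) becomes $\mathbb E\langle u,w^\circ\rangle=\alpha\kappa s$. The first then becomes $c=\alpha\kappa\hat m$, which equals $\alpha\mathbb E[U\ell_c]$ by (2) and (12). The other conditions for admissibility hold because $g$ is finite, convex, non-increasing and not affine.

It follows that $\alpha\kappa s=a$. By (3), $w^\circ$ is a monotone function of $u$ with Lipschitz constant at most $s/\hat V=a/D$. Finally, $a\le1$ by Cauchy–Schwarz. ∎

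**Lemma B.2 (Realization).** *Let $U$ be admissible, and let $k\ge0$ satisfy $a\varrho_k=1$ and $D_k\ge D$. Then*
$$\operatorname{prox}_g=\mathrm{id}+U,\qquad N_0=0,\qquad R(w)=\frac{D_k-D}{2\alpha}\|w\|^2+\frac{ka}\alpha N(w)$$
*define a procedure with solution $(c,\sigma,0,1)$ and exposure $aT_k$.*

*Proof.* By Minty's theorem, the graph $\{(x+U(x),-U(x))\}$ is maximal monotone. It is therefore the subdifferential of a convex function $g$. Admissibility makes $g$ finite, non-increasing and not affine.

At $p=(c,\sigma,0,1)$ we have $f_p=U$, $\hat V=D/\alpha$ and $\hat m=c/\alpha$. So $Y=au/\alpha$, and (3) gives $w^\circ=aP_k(u)/D_k$. Thus $\mathbb E\|w^\circ\|^2=1$ and $\mathbb E\langle u,w^\circ\rangle=a$. The conditional expectations in the preceding proof give the remaining equations. ∎

**Lemma B.3 (Extremality of $P_k$).** *Let $k\ge0$. If $\mathbb E\langle u,\eta\rangle=1$ and $\mathbb E\|\eta\|^2\le\varrho_k^2$, then $\mathbb EN(\eta)\ge T_k$. Equality holds only if $\eta=P_k/D_k$ almost surely.*

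*Proof.* For $k=0$, Cauchy–Schwarz forces $\eta=u$. For $k>0$, compare $D_k\eta$ with the unique minimizer $P_k(u)$ of $\frac12\|w\|^2-\langle u,w\rangle+kN(w)$, and take expectations. ∎

### B.2 Proof of Theorem 4.1

Let $U_c=c\ell_c/(\alpha I(c))$. For admissible $U$, the difference $U-U_c$ is orthogonal to $\ell_c$. Hence
$$a^2=A(c)^2+\alpha\,\mathbb E(U-U_c)^2.\tag{14}$$
Every procedure therefore has $\mathbb E\|\eta\|^2=a^{-2}\le\varrho_k^2$. Lemma B.3 gives $\nu=a\,\mathbb EN(\eta)\ge A(c)T_k$.

Since $P_k$ vanishes near the origin, $\varrho_k>1$, and so $A(c)<1$. This is the inequality $c^2<\alpha\sigma^2I(c)$. Together with $(\varphi/\Phi)'\in(-1,0)$, it gives
$$0>U_c'\ge-\frac{c^2}{\alpha\sigma^2I(c)}>-1.$$
Thus $U_c$ is admissible whenever $A(c)<1$. It has $a=A(c)$. It has $D=c^2$, because $-Z/\sigma=cX_\perp/\sigma-X$ and $\mathbb E[X\ell_c]=0$. Lemma B.2 now gives attainment. Finally, (13) gives $c^2<2\alpha/\pi$, which proves the last assertion. ∎

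### B.3 Soft thresholding

From now on $N=\|\cdot\|_1/\sqrt d$. Let $\mu=\varphi/Q$, an increasing function, and put
$$v_k=1-\mu(k)T_k=\operatorname{Var}(G\mid G>k)\in(0,1).$$
Then $T'=-v$ and $(\log D_k)'=-\mu$, so
$$\frac{d\log T_k}{d\log D_k}=\frac{v_k}{1-v_k}.\tag{15}$$
Since $T_k$ decreases strictly, Lemma B.3 shows that $\varrho_k$ increases strictly. We have $\varrho_0=1$. Also $\varrho_k\to\infty$, because $1\le\varrho_k^2\,\mathbb E[G^2;|G|>k]$ by Cauchy–Schwarz.

**Lemma B.4.** *For every $k\ge0$, $v_k>\min(D_k,1/9)$.*

*Proof.* From $\mu'=\mu T$ we get $v'=-\mu(T^2-v)$. Differentiation then gives
$$\big(Q\,(T^2-v)\big)'=-2TvQ,\qquad\big(Q^2(2v-T^2)\big)'=-2kvQ^2.$$
Both functions vanish at infinity, so $v<T^2<2v$. Hence $v$ decreases, as shown by Sampford (1953). The ratio $v_k/D_k$ increases, since its logarithmic derivative is $\mu(2-T^2/v)$.

At $k=3/2$ we have $\mu<1.94$ and $D_k<0.134$. Thus
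$$v_{3/2}>1-1.94\cdot0.44>0.146>\max(D_{3/2},1/9).$$
Therefore $v_k>1/9$ for $k\le3/2$, and $v_k>D_k$ for $k\ge3/2$. ∎

**Lemma B.5.** *Let $\eta$ be monotone and $1/D$-Lipschitz, with $\mathbb E\langle u,\eta(u)\rangle=1$. Then $D\le1$, and $\mathbb EN(\eta(u))\ge T_k$ for the $k$ with $D_k=D$.*

*Proof.* Write $u_j=G_j/\sqrt d$. We have $0\le\partial_j\eta_j\le1/D$, and Stein's identity gives $d^{-1}\sum_j\mathbb E\,\partial_j\eta_j=1$. So $D\le1$.

Fix the coordinates other than $j$. By monotonicity, the value of $\eta_j$ at $u_j=0$ is a median. A median minimizes the mean absolute deviation, so
$$\sqrt d\,\mathbb E|\eta_j|\ge\sqrt d\,\mathbb E\big|\eta_j-\eta_j|_{u_j=0}\big|=\mathbb E\frac{\partial_j\eta_j}{\mu(|G_j|)}.$$
Since $\mu$ increases,
$$\Big(\partial_j\eta_j-\frac{\mathbf 1_{|G_j|>k}}D\Big)\Big(\frac1{\mu(|G_j|)}-\frac1{\mu(k)}\Big)\ge0.$$
Take expectations and average over $j$. The first factor averages to zero, which leaves $\mathbb EN(\eta)\ge\frac2D\int_k^\infty Q=T_k$. ∎

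### B.4 Proof of Theorem 4.2

Take $U,a,D,\eta$ from Lemma B.1. Define $k_a,k_D\ge0$ by $a\varrho_{k_a}=1$ and $D_{k_D}=D$. Lemmas B.3 and B.5 give
$$\nu\ge a\,T_{\min(k_a,k_D)}.\tag{16}$$

**Case $k_a\le k_D$.** Lemma B.2 applies with $k=k_a$. It gives an elastic net with exposure $aT_{k_a}\le\nu$. By Lemma B.3, the inequality is strict unless $\eta=P_{k_a}/D_{k_a}$.

**Case $k_a>k_D$.** The same construction would need $\lambda_2<0$, so we deform the loss. Let $U_0=c/(\alpha\mathbb ES)$, a constant, and
$$U_s=sU+(1-s)U_0,\qquad0<s\le1.$$
Each $U_s$ is admissible, with associated numbers $sD$ and $a_s\ge c$. Define $k_s$ by $D_{k_s}=sD$. The product $a_s\varrho_{k_s}$ is below $1$ at $s=1$ and tends to infinity as $s\to0$. Let $s_0$ be the largest $s$ at which it equals $1$. At $s_0$, Lemma B.2 gives a procedure with $\lambda_2=0$ and exposure $a_{s_0}T_{k_{s_0}}$.

By (16), it remains to show that $a_sT_{k_s}$ increases strictly on $(s_0,1)$. On this interval $a_s\le1$. Put
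$$\beta^2=\alpha\,\mathbb EU_s^2,\qquad\gamma=\alpha U_0\,\mathbb EU_s-\beta^2.$$
By (15),
$$s\frac d{ds}\log(a_sT_{k_s})=\frac{v_{k_s}}{1-v_{k_s}}-\frac\gamma{a_s^2}.\tag{17}$$
We bound $\gamma$ in two ways.

First, (12) gives $\alpha\mathbb E[U_sS]=c(1-sD)$. Since $U_s(cS+\sigma Z)$ is non-increasing in $S$, we have $\mathbb E[U_sS]\le\mathbb EU_s\,\mathbb ES$. Thus $U_0\le\mathbb EU_s/(1-sD)$, and
$$\frac\gamma{a_s^2}\le\frac{\beta^2}{a_s^2}\,\frac{sD}{1-sD}\le\frac{sD}{1-sD}.$$

Second, $U_0=\mathbb E[U_s\ell_c]/\mathbb ES$. Write $I=I(c)$. The inequality $xy\le(x+y)^2/4$ and Cauchy–Schwarz give a case of Buzano's inequality:
$$\mathbb EU_s\,\frac{\mathbb E[U_s\ell_c]}{\sqrt I}\le\frac14\,\mathbb EU_s^2\;\mathbb E\Big(1+\frac{\ell_c}{\sqrt I}\Big)^2=\frac12\,\mathbb EU_s^2\Big(1+\frac{\mathbb ES}{\sqrt I}\Big).$$
Hence $\gamma\le\frac12\beta^2(\sqrt I/\mathbb ES-1)$. Also $\beta^2/a_s^2=1-c^2/a_s^2\le\sigma^2$. By (13),
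$$\frac\gamma{a_s^2}\le\frac{\sigma(1-\sigma)}2\le\frac18.$$

By Lemma B.4, $v_{k_s}/(1-v_{k_s})$ exceeds the smaller of these two bounds. So (17) is positive, which proves the first assertion.

**Part (a).** The construction produced an admissible function $\tilde U$ and a number $k'$ with $a\varrho_{k'}=1$ and $D_{k'}\ge D$. Move along the segment from $\tilde U$ to $U_c$, which stays admissible, and keep $k'$ defined by $a\varrho_{k'}=1$. By (14), $a$ decreases to $A(c)$. So $k'$ increases to $k$, and $aT_{k'}$ does not increase.

The difference $D_{k'}-D$ starts nonnegative and ends at $D_k-c^2\le0$. Apply Lemma B.2 at a point where it vanishes.

**Part (b).** The value of the minimum is given by Theorem 4.1. Suppose $R$ and $N_0$ are multiples of $\|\cdot\|_1$. Then (3) gives $\eta=P_{k'}/D$ for some $k'\ge0$. Lemma B.1 forces
$$D=D_{k'},\qquad a=1/\varrho_{k'},\qquad\nu=T_{k'}/\varrho_{k'}.$$
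The last expression is continuous and strictly decreasing in $k'$. If such exposures approached $A(c)T_k$, we would have $k'\to k$ and $a\to A(c)$. By (14), $U\to U_c$ in $L^2$, and hence $D\to c^2$. This contradicts $D_k>c^2$. ∎

### B.5 Proof of Corollary 1

For a fixed loss, $U$, $a$, $D$ and the right side of (16) depend continuously on the solution $p$. At the limit point, $U$ is admissible, $a\le1$ and $D\le1$. The two cases in Section B.4 use only these facts. They give an elastic net with the limiting alignment and with exposure at most $\liminf_d\nu$.

By (6), its loss, coefficients and solution do not depend on $d$. Its function $U$ is an affine image of the limiting one, so its loss is not of hinge type. Apply Theorem 3.1 to both procedures with the 1-Lipschitz function $\psi(w)=\|w\|_1/\sqrt d$. The claim follows because $\mathcal E$ is continuous, and increasing in its last argument. ∎
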